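# A SHORT PROOF OF THE CLOSED FORM AND ERROR BOUNDS FOR A REGULARIZED SPECTRAL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang, Hsing and Cressie (2011) estimated the spectral density of a stationary process by fitting products of observations under a first-derivative penalty. For gridded data, they gave the estimator in closed form and bounded its bias and variance. We give short, self-contained proofs of both results. The closed form follows from Parseval's identity and needs no assumption on the process. The bounds are proved under the original assumptions: a short-memory moving average with finite fourth moments, a covariance function with integrable derivative, and enough pairs of observations at small lags. The variance is handled by one row-sum estimate and the aliasing error by one summation by parts, and one term of the original bias bound drops out. The argument extends to non-gridded data rounded to a grid. There we show that the variance bound requires the square, rather than the first power, of the largest number of observations in a grid cell.

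**Key words and phrases:** Aliasing, cosine series, lag-window estimator, non-gridded data, Schur test, stationary process.

## 1. Introduction

Let $X=\{X(t),t\in\mathbb R\}$ be a real, mean-zero stationary process whose covariance function $R$ is continuous and integrable. Its one-sided spectral density $f$, which is twice the usual one, satisfies

$$R(t)=\int_0^\infty\cos(t\omega)f(\omega)\,d\omega,\qquad f(\omega)=\frac1\pi\int_{-\infty}^{\infty}\cos(t\omega)R(t)\,dt.\tag{1.1}$$

Huang, Hsing and Cressie (2011), hereafter HHC, estimate $f$ by treating the first equation in (1.1) as a regularized inverse problem. Their principal results concern gridded data: a closed form for the estimator (their Theorem 1), and bounds on its variance and bias (their Theorem 3). The first is proved from the representer theorem in Wahba (1990), by inverting a block matrix with one row for each pair of observations, in the course of three lemmas. The second is proved by estimating several multiple sums for the variance, and by dividing the bias into truncation, quadrature and smoothing errors, the last over three ranges of lags. Yang and Zhu (2015) analyze a modification of the estimator, and refer to HHC for the derivation of the closed form. We know of no shorter proof of either theorem in the literature.

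The tools that we use are classical. For the link between periodic smoothing splines and kernel spectral estimators, see Cogburn and Davis (1974) and Wahba (1980). Closest to our proof of the closed form is Giovannelli and Idier (2001, Proposition 3 and Example 2), who use Parseval's identity to solve a periodic, Sobolev-penalized fit to the observations themselves. We apply their argument to lagged products, in the cosine basis. Our variance calculation is the test of Schur (1911), combined with a fourth-order summability condition of the kind found in Hannan (1970). Yaskov (2015) likewise bounds the variance of a lag-window estimator by the sum of its squared weights, under different dependence conditions. Kartsioukas, Stoev and Hsing (2023) study another lag-window estimator for irregular data, with a bias bound that is uniform on bounded sets of frequencies.

In this paper we use these tools to prove both theorems of HHC at full strength, without using any result from that paper. Section 2 defines the estimator. Section 3 states the results for gridded data, numbered as in HHC. Section 4 treats non-gridded data, where the variance bound of HHC needs a correction. Section 5 contains a brief discussion, and the proofs are collected in the Appendix.

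## 2. Methodology

The data are $X_i=X(t_i)$, at nonrandom points $t_1<\cdots<t_N$. Fix a cutoff frequency $\nu>0$ and a smoothing parameter $\lambda>0$. Let $W_1$ be the space of absolutely continuous functions $g$ on $[0,1]$ with $g'\in L^2[0,1]$, and put

$$J(g)=\sum_{1\le i\le j\le N}\Big[X_iX_j-\int_0^1\cos(\nu(t_j-t_i)u)g(u)\,du\Big]^2+\lambda\int_0^1g'(u)^2du.\tag{2.1}$$

With $\hat g_\lambda$ the minimizer of $J$ over $W_1$, the estimator is

$$\hat f_\lambda(\omega)=\nu^{-1}\hat g_\lambda(\omega/\nu),\qquad 0\le\omega\le\nu.\tag{2.2}$$

Each pair of observations is counted once in (2.1), as it is in formula (2.9) and Theorem 1 of HHC. Their display (2.3) sums over ordered pairs; on a grid, this only replaces $\lambda$ by $\lambda/2$ in the solution.

Throughout, $h=\pi/\nu$, and integrals without limits are over $\mathbb R$.

## 3. Gridded Data

Suppose that $t_i=k_ih$ for integers $k_1<\cdots<k_N$, not necessarily consecutive.

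### 3.1. The closed form

For every integer $k\ge0$, set

$$n_k=\sum_{i\le j:\,k_j-k_i=k}1,\qquad S_k=\sum_{i\le j:\,k_j-k_i=k}X_iX_j,\qquad d_k=n_k+2\pi^2k^2\lambda.\tag{3.1}$$

All the $d_k$ are positive, and $n_k=S_k=0$ for $k>k_N-k_1$. Write $\epsilon_0=1$, and $\epsilon_k=2$ for $k\ge1$.

**Theorem 1.** *For gridded data and any $\lambda>0$, $J$ has a unique minimizer in $W_1$, and for $\omega\in[0,\nu]$,*

$$\hat f_\lambda(\omega)=\sum_{k\ge0}b_k(\omega)S_k,\qquad b_k(\omega)=\frac{\epsilon_k\cos(kh\omega)}{\nu\,d_k}.\tag{3.2}$$

**Corollary 2.** *For gridded data, the same estimator results from minimizing, over $W_1$,*

$$\sum_{k\ge0:\,n_k>0}n_k\Big[\frac{S_k}{n_k}-\int_0^1\cos(k\pi u)g(u)\,du\Big]^2+\lambda\int_0^1g'(u)^2du.$$

**Remark.** The term $k=0$ is absent from display (3.1) of HHC. It has to be included, since no other term determines the mean of $g$.

### 3.2. Bias, variance and mean squared error

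Our assumptions are those of HHC. The process is a moving average,

$$X(t)=\int a(t-s)\,dZ(s),\qquad a\in L^2(\mathbb R),\tag{3.3}$$

where $Z$ has stationary independent increments with mean zero. An increment over an interval of length $\ell$ has variance $\ell$ and fourth cumulant $\mu_4\ell$, with $0\le\mu_4<\infty$; HHC write this as $\mathbb E[Z(dt)]^2=dt$ and $\mathbb E[Z(dt)]^4=\mu_4dt$. For fixed $\zeta,\delta\in(0,1)$, the design satisfies

$$n_k\ge\delta N\quad\text{for }0\le k\le\zeta N.\tag{3.4}$$

Two regularity conditions complete the list.

**(C1)** There are $\nu_0>0$, $\alpha>2$, and a bounded even function $B$, nonincreasing on $(0,\infty)$ with $B(t)=O(t^{-\alpha-1})$ as $t\to\infty$, such that

$$\int|a(u)a(u+t)|\,du\le B(t)\quad\text{for all }t,\tag{3.5}$$

$$\sum_{k\in\mathbb Z}|a(kh+u)a(kh+u+t)|\le\nu B(t)\quad\text{for all }u,\ t,\text{ and }\nu\ge\nu_0.\tag{3.6}$$

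**(C2)** $R$ is differentiable, and $V\equiv\int|R'(t)|\,dt<\infty$.

Since $R(t)=\int a(u)a(u+t)\,du$, (3.5) gives $|R|\le B$. Under (C2), $R$ is absolutely continuous, because an everywhere differentiable function with integrable derivative is the integral of that derivative (Rudin (1987, Theorem 7.21)).

The letter $C$ denotes constants, not always the same, that depend only on $B,\alpha,\nu_0,\mu_4,V,\zeta$ and $\delta$.

**Theorem 3.** *Assume* (3.3), (C1) *and* (C2). *For all $\nu\ge\nu_0$, all gridded designs satisfying* (3.4), *all $\omega\in[0,\nu]$ and all $\lambda\ge N^{-1}$,*

$$\operatorname{var}(\hat f_\lambda(\omega))\le C\big[N^{-1}+(N\lambda)^{-1/2}\big],\tag{3.7}$$

$$|\operatorname{bias}(\hat f_\lambda(\omega))|\le C\Big[\nu^{-1}+\frac{\lambda\nu^2}{N}\Big].\tag{3.8}$$

*In particular, $\operatorname{var}(\hat f_\lambda(\omega))\le C(N\lambda)^{-1/2}$ for $\lambda\in[N^{-1},N]$.*

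This contains Theorem 3 of HHC, in which $\lambda\in[N^{-1},N]$ and the bias bound has the additional term $(\nu/N)^\alpha$.

**Corollary 4.** *Under the assumptions of Theorem* 3, *let $\nu_0\le\nu\le N$ and $\lambda=N^{3/5}\nu^{-8/5}$. Then, for all $\omega\in[0,\nu]$,*

$$\operatorname{MSE}(\hat f_\lambda(\omega))\le C\big[(\nu/N)^{4/5}+\nu^{-2}\big].$$

**Proof.** Here $\lambda\ge N^{-1}$, and both $(N\lambda)^{-1/2}$ and $(\lambda\nu^2/N)^2$ equal $(\nu/N)^{4/5}$. Also $N^{-1}\le\nu_0^{-1}(\nu/N)^{4/5}$. Apply Theorem 3. ∎

**Remark.** Uniformity in $\omega$ takes some care. HHC bound their quadrature error $U_2$ by $\nu^{-1}$ times the total variation of $t\mapsto R(t)\cos(\omega t)$. That variation grows linearly in $\omega$, so their step yields only $O((1+\omega)/\nu)$. Summing the cosines exactly, as we do, gives $O(1/\nu)$ on all of $[0,\nu]$.

## 4. Non-gridded Data

For arbitrary $t_1<\cdots<t_N$, let $k_i$ be the integer with $t_i\in(k_ih-h/2,\,k_ih+h/2]$. Define $n_k$, $S_k$ and $d_k$ by (3.1) with these $k_i$, and let $\tilde f_\lambda(\omega)$ be the sum in (3.2). This is the estimator (4.1) of HHC. Put $\rho_\nu=\max_k\#\{i:k_i=k\}$. Following HHC, we strengthen (C1).

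**(C1′)** Condition (C1) holds with $a$ replaced in (3.5) and (3.6) by $\beta(t)\equiv\sup_{|s|\le\pi/\nu_0}|a(t+s)|$.

HHC also assume, as their condition (C2′), that $\int\sup_{|s|\le\pi/\nu_0}|R'(t+s)|\,dt<\infty$. For us (C2) suffices.

**Theorem 5.** *Assume* (3.3), (C1′) *and* (C2). *For all $\nu\ge\nu_0$, all designs satisfying* (3.4), *all $\omega\in[0,\nu]$ and all $\lambda\in[N^{-1},N]$,*

$$\operatorname{var}(\tilde f_\lambda(\omega))\le C\rho_\nu^2(N\lambda)^{-1/2},\qquad|\operatorname{bias}(\tilde f_\lambda(\omega))|\le C\Big[\nu^{-1}+\frac{\lambda\nu^2}{N}\Big].$$

Theorem 5 of HHC has $\rho_\nu$ where we have $\rho_\nu^2$. The two variance bounds are equivalent when $\rho_\nu$ is bounded, which is the case that HHC go on to use. In general, their bound does not hold.

**Proposition 6.** *There are a Gaussian process satisfying* (3.3), (C1′), (C2) *and* (C2′), *a fixed $\nu\ge\nu_0$, and a sequence of designs with $N\to\infty$, satisfying* (3.4) *with $\zeta=\delta=1/4$ and having $\rho_\nu\le N^{1/2}$, such that $\operatorname{var}(\tilde f_\lambda(0))\ge1/(18\pi^2)$ for every $\lambda>0$. Hence, taking $\lambda=N$, the exponent of $\rho_\nu$ in Theorem* 5 *cannot be lowered.*

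## 5. Discussion and Conclusions

Three facts account for the brevity of the proofs.

1. The cosine coefficients of $g$ diagonalize the fit and the penalty simultaneously, so no matrix has to be inverted.
2. The covariance matrix of the products $X_iX_j$ has absolute row sums of order at most $\nu^2$, so the variance is controlled by the sum of the squared weights.
3. One lower bound on $d_k$ holds at every lag, observed or not, so the bias has no separate truncation term and needs no division into ranges.

As in HHC, the results are restricted to the first-derivative penalty, and the error bounds to nonrandom $\lambda$.

## Appendix

**Proof of Theorem 1.** For $g\in W_1$, let $c_k=\int_0^1g(u)\cos(k\pi u)\,du$. Integration by parts gives $\int_0^1g'(u)\sin(k\pi u)\,du=-k\pi c_k$. The functions $\sqrt2\sin(k\pi u)$, $k\ge1$, form an orthonormal basis of $L^2[0,1]$, so $\int_0^1g'(u)^2du=2\pi^2\sum_kk^2c_k^2$. Expanding the squares in (2.1),

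$$J(g)=\sum_{i\le j}X_i^2X_j^2+\sum_{k\ge0}(d_kc_k^2-2S_kc_k)=J_0+\sum_{k\ge0}d_k\Big(c_k-\frac{S_k}{d_k}\Big)^2,$$

where $J_0$ does not depend on $g$. The cosine polynomial $\sum_k\epsilon_k(S_k/d_k)\cos(k\pi u)$ belongs to $W_1$ and makes the last sum vanish. It is the only such function, because the cosines are complete. Now apply (2.2). ∎

**Proof of Corollary 2.** On expanding its squares, the criterion differs from $J$ by a quantity that does not depend on $g$. ∎

**Proof of Theorem 3.** Write $b_k=b_k(\omega)$, $a_i(u)=a(t_i-u)$, $R_{ij}=R(t_i-t_j)$ and $\eta=\min(\delta,\zeta^2)$. We first note two elementary bounds:

$$d_k\ge\eta N+\lambda k^2\quad\text{for all }k\ge0,\tag{A.1}$$

$$M\equiv\sum_{k\in\mathbb Z}B(kh)\le C\nu,\qquad\sum_{k\in\mathbb Z}k^2B(kh)\le C\nu^3.\tag{A.2}$$

For $k\le\zeta N$, (A.1) follows from (3.4). For $k>\zeta N$, it follows from $\lambda k^2\ge\zeta^2N$. For (A.2), note that $(1+t^2)B(t)\le C(1+|t|)^{1-\alpha}$, and that the right side is integrable and decreasing in $|t|$. Hence $\sum_k(1+k^2h^2)B(kh)\le C(1+h^{-1})\le C\nu$.

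*Variance.* We use the standard formula

$$\mathbb E\Big(\int\phi\,dZ\Big)^4=3\Big(\int\phi^2\Big)^2+\mu_4\int\phi^4,\qquad\phi\in L^2\cap L^4;$$

see Cohen and Lindner (2013, Lemma 3.2). For step functions it expresses the additivity of cumulants, and it extends by density in $L^2\cap L^4$. It applies to linear combinations of the $a_i$, since (3.6) with $t=0$ shows that $a$ is bounded. Polarization gives

$$\operatorname{cov}(X_iX_j,X_pX_q)=R_{ip}R_{jq}+R_{iq}R_{jp}+\mu_4\int a_ia_ja_pa_q\,du.\tag{A.3}$$

The $t_p$ are distinct grid points. So, from $|R|\le B$ and from (3.6) summed over $t\in h\mathbb Z$,

$$\sum_p|R_{ip}|\le M,\qquad\sum_{p,q}|a_p(u)a_q(u)|\le\nu M\quad\text{for all }u.\tag{A.4}$$

Since $\int|a_ia_j|\,du\le R(0)$, it follows that, for every $i$ and $j$,

$$\sum_{p,q}|\operatorname{cov}(X_iX_j,X_pX_q)|\le2M^2+\mu_4R(0)\nu M\le C\nu^2.\tag{A.5}$$

By (3.2), $\hat f_\lambda(\omega)=\sum_{i\le j}w_{ij}X_iX_j$ with $w_{ij}=b_{k_j-k_i}$. Expand the variance, and use $|w_{ij}w_{pq}|\le(w_{ij}^2+w_{pq}^2)/2$, then (A.5), and then $n_k\le d_k$. This yields

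$$\operatorname{var}(\hat f_\lambda(\omega))\le C\nu^2\sum_{i\le j}w_{ij}^2=C\nu^2\sum_{k\ge0}n_kb_k^2\le C\sum_{k\ge0}\frac1{d_k}.$$

By (A.1), the last sum is at most

$$\frac1{\eta N}+\int_0^\infty\frac{dy}{\eta N+\lambda y^2}=\frac1{\eta N}+\frac{\pi}{2(\eta N\lambda)^{1/2}},$$

which proves (3.7).

*Bias.* We compare $\mathbb E\hat f_\lambda(\omega)=\sum_{k\ge0}n_kb_kR(kh)$ with the aliased spectral density

$$f_\nu(\omega)\equiv\frac1\nu\sum_{k\in\mathbb Z}R(kh)\cos(kh\omega)=\sum_{k\ge0}d_kb_kR(kh).$$

By (A.1), $|b_k|\le2/(\eta\nu N)$ for every $k$. Hence, by (A.2),

$$\Big|f_\nu(\omega)-\sum_{k\ge0}n_kb_kR(kh)\Big|\le2\pi^2\lambda\sum_{k\ge0}k^2|b_k|B(kh)\le C\frac{\lambda\nu^2}{N}.\tag{A.6}$$

It remains to compare $f_\nu$ with $f$. Let $0<\omega\le\nu$, and put $x=h\omega/2\in(0,\pi/2]$. For $t\in[kh,(k+1)h)$, let $\bar t=(k+\frac12)h$. Sum by parts in $f_\nu$, using

$$2\sin x\,\cos(kh\omega)=\sin\big((k+\tfrac12)h\omega\big)-\sin\big((k-\tfrac12)h\omega\big),$$

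and integrate by parts in (1.1). The results are

$$f_\nu(\omega)=-\frac1{2\nu}\int R'(t)\,\frac{\sin(\omega\bar t\,)}{\sin x}\,dt,\qquad f(\omega)=-\frac1{2\nu}\int R'(t)\,\frac{\sin(\omega t)}{x}\,dt.$$

Now $\omega|\bar t-t|\le x$. Also $0\le1/\sin x-1/x\le1$, because $0\le x-\sin x\le x^3/6$ and $\sin x\ge2x/\pi$. Thus the two fractions multiplying $R'(t)$ differ by at most $2$, and

$$|f_\nu(\omega)-f(\omega)|\le V/\nu.\tag{A.7}$$

By continuity, this also holds at $\omega=0$. Adding (A.6) and (A.7) gives (3.8). ∎

**Proof of Theorem 5.** Condition (C1′) implies (C1), and (A.1)–(A.3), (A.6) and (A.7) do not require the $t_i$ to be on the grid.

Since $|a_i(u)|\le\beta(k_ih-u)$, we have $|R_{ip}|\le B((k_p-k_i)h)$. Each integer occurs at most $\rho_\nu$ times among the $k_p$. Therefore (A.4) holds with the right sides $\rho_\nu M$ and $\rho_\nu^2\nu M$, and (A.5) holds with $C\rho_\nu^2\nu^2$. The variance bound follows as before.

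If $k_j-k_i=k$, then $|t_j-t_i-kh|\le h$. Together with $n_k|b_k|\le2/\nu$, this gives

$$\Big|\mathbb E\tilde f_\lambda(\omega)-\sum_{k\ge0}n_kb_kR(kh)\Big|\le\frac2\nu\sum_{k\ge0}\int_{(k-1)h}^{(k+1)h}|R'(t)|\,dt\le\frac{4V}\nu.$$

Adding (A.6) and (A.7) gives the bias bound. ∎

**Proof of Proposition 6.** Let $Z$ be Brownian motion, and let $a\ge0$ be smooth and compactly supported, with $\int a^2=1$. Take $\nu=\nu_0=\pi$, so that $h=1$. As $\beta$ is bounded and compactly supported, (C1′) holds with $B(t)$ a large multiple of $e^{-|t|}$. As $R$ is smooth and compactly supported, (C2) and (C2′) hold. Moreover $R\ge0$ and $R(0)=1$.

Place $m^2$ points at $2,3,\ldots,m^2+1$. Add a cluster of $m$ points in $(1/2,3/2]$, so close together that $R_{ij}\ge1/2$ within the cluster. Then $N=m^2+m\le2m^2$ and $\rho_\nu=m$. For $k\le N/4$ we have $n_k\ge m^2-k\ge N/4$, which is (3.4).

The cluster contains $P=m(m+1)/2$ pairs $i\le j$. Each has weight $1/(\pi n_0)$, where $n_0=m^2+P\le3P$. At $\omega=0$, all weights and all the covariances (A.3) are nonnegative, and those covariances are at least $1/2$ within the cluster. Keeping only the cluster terms,

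$$\operatorname{var}(\tilde f_\lambda(0))\ge\frac12\Big(\frac{P}{\pi n_0}\Big)^2\ge\frac1{18\pi^2}.$$

On the other hand, for $\lambda=N$ and $0\le\gamma<2$, we have $\rho_\nu^\gamma(N\lambda)^{-1/2}\le N^{\gamma/2-1}\to0$. ∎

## References

Cogburn, R. and Davis, H. T. (1974). Periodic splines and spectral estimation. *Ann. Statist.* **2**, 1108-1126.

Cohen, S. and Lindner, A. (2013). A central limit theorem for the sample autocorrelations of a Lévy driven continuous time moving average process. *J. Statist. Plann. Inference* **143**, 1295-1306. arXiv:1206.3094.

Giovannelli, J.-F. and Idier, J. (2001). Bayesian interpretation of periodograms. *IEEE Trans. Signal Process.* **49**, 1388-1396. arXiv:0908.3262.

Hannan, E. J. (1970). *Multiple Time Series*. Wiley, New York.

Huang, C., Hsing, T. and Cressie, N. (2011). Spectral density estimation through a regularized inverse problem. *Statist. Sinica* **21**, 1115-1144.

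Kartsioukas, R., Stoev, S. and Hsing, T. (2023). Spectral density estimation of function-valued spatial processes. arXiv:2302.02247.

Rudin, W. (1987). *Real and Complex Analysis*, Third Edition. McGraw-Hill, New York.

Schur, I. (1911). Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. *J. Reine Angew. Math.* **140**, 1-28.

Wahba, G. (1980). Automatic smoothing of the log periodogram. *J. Amer. Statist. Assoc.* **75**, 122-132.

Wahba, G. (1990). *Spline Models for Observational Data*. SIAM, Philadelphia.

Yang, S. and Zhu, Z. (2015). Semiparametric estimation of spectral density function for irregular spatial data. arXiv:1508.06886.

Yaskov, P. (2015). Variance inequalities for quadratic forms with applications. arXiv:1511.02723.
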